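\documentclass{article}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cV{\mathcal{V}}
\def\E{{\rm E}}
\def\eps{\varepsilon}
\def\hb{\hat\beta}
\def\tb{\tilde\beta}

\begin{document}
\title{Sharp tolerances for misspecified stochastic covariates in generalized estimating equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Suppose that the covariates of the $i$-th cluster in a GEE carry an error of norm at most $a_i$. Dumitrescu and Schiopu-Kratina (2017) allow errors of order $2^{-i}$. We find all sequences $(a_i)$ that preserve strong consistency, and all that preserve efficiency. We assume bounded covariates, a smooth link, residuals with more than two moments, and well-conditioned working correlations that do not involve the regression parameter. If $(a_i)$ is non-increasing and the smallest design eigenvalue is only known to diverge, the necessary and sufficient condition is $\sum a_i^2<\infty$ for one stochastic covariate, $\sum_{i>n}a_i^2=O(1/\log\log n)$ for two, and $\sum a_i<\infty$ for three or more. For non-random covariates it is $\sum a_i^2<\infty$ in every dimension.
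\end{abstract}

\section{Motivation}

The generalized estimating equations (GEEs) of Liang and Zeger (1986) fit a regression to clustered data using a model for the mean and a guess at the correlation. For fixed regressors, strong consistency was studied by Xie and Yang (2003) and Balan et al.\ (2010). Dumitrescu and Schiopu-Kratina (2017), referred to below as DS, let the regressors depend on the past, as Lai and Wei (1982) and Chen et al.\ (1999) had done for scalar responses.

DS also raise a question of sensitivity, to which they return in Dumitrescu and Schiopu-Kratina (2020). Theorem 4.1 of DS gives conditions under which an estimating function stays asymptotically optimal, in the sense of Heyde (1997), when the regressors of the $i$-th cluster are perturbed by an amount of order $2^{-i}$. From this they infer, in their Remark 4.4, that slightly misspecified regressors still give efficient estimators. We ask what can replace $2^{-i}$ in this conclusion about estimators.

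The natural guess is any square summable sequence. Shifting the means of independent normal variables by such a sequence gives an equivalent law. Approximate regressors in extended least squares are also handled through their sum of squared errors (Lai and Wei, 1986). The guess turns out to be right for non-random regressors and wrong, in general, for stochastic ones.

\section{Our contribution}

We work under the assumptions of Section \ref{model}. Let $\lambda_n$ and $\Lambda_n$ be the extreme eigenvalues of the design. We start from a strongly consistent root of the correct equation and ask whether the perturbed equation has one too. We also ask whether the two roots differ by a vanishing fraction of a standard error. Theorem \ref{main} answers both questions by a necessary and sufficient condition, for every dimension $p$ and every requirement $\lambda_n\ge c\,\phi(\Lambda_n)$ with $\phi$ non-decreasing and unbounded. Under the eigenvalue condition that DS use for consistency, the answer is square summability.

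When only $\lambda_n\to\infty$ is known, the two questions have a common answer, which depends on $p$. For non-increasing $(a_i)$ it is the following (Corollary \ref{tri} and Theorem \ref{fixed}).
\begin{center}
\begin{tabular}{ll}
regressors & necessary and sufficient condition\\ \hline
non-random, any $p$ & $\sum a_i^2<\infty$\\
stochastic, $p=1$ & $\sum a_i^2<\infty$\\
stochastic, $p=2$ & $\sum_{i>n}a_i^2=O(1/\log\log n)$\\
stochastic, $p\ge3$ & $\sum a_i<\infty$
\end{tabular}
\end{center}
Thus, for $p\ge3$, the rate $2^{-i}$ can be relaxed to any summable rate and no further. For instance, we give a normal linear model in which the quasi-score estimator is strongly consistent, but adding $1/i$ to one entry of the $i$-th design matrix makes the unique root unbounded almost surely. We know of no earlier necessary condition for this problem.

The reason is that a perturbation feeds the fitted residuals of one part of the design into the equation of a poorly observed coefficient. Under feedback, these residuals can share a common error which vanishes very slowly. For $p=2$ we produce this error by optional stopping. For $p\ge3$ we use a version, with varying gain, of the feedback rule in Example 1 of Lai and Wei (1982). A related design gives the minimax lower bounds of Khamaru et al.\ (2021). In the example of Lai and Wei least squares itself fails, whereas here it must remain consistent.

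\section{Model assumptions}\label{model}

The response $y_i\in\mathbb R^{m_i}$, $m_i\le m$, is $\cF_i$-measurable. The $m_i\times p$ matrix $X_i$ is predictable, that is, $\cF_{i-1}$-measurable. The residuals $\eps_i=y_i-\mu(X_i\beta_0)$ satisfy $\E(\eps_i|\cF_{i-1})=0$, where $\mu$ acts componentwise. We write $R_i$ for the working correlation of the $i$-th cluster ($\mathcal R^*_{i-1}$ in DS). Throughout, we assume:

\medskip
\noindent $(M)$ $\mu$ is infinitely differentiable, $\mu'>0$, and for some $q>2$,
$$\sup_i\|X_i\|<\infty,\qquad \sup_i\E(\|\eps_i\|^q|\cF_{i-1})<\infty\quad\mbox{a.s.}$$
$(E')$ $R_i$ is symmetric, predictable and free of $\beta$, and its eigenvalues lie in a fixed compact subset of $(0,\infty)$.
\medskip

So $R_i$ may be estimated from earlier clusters, but unlike in DS it may not vary with the argument of the estimating function. With $A(s)={\rm diag}\,\mu'(s)$, this function is
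$$g_n(\beta)=\sum_{i=1}^nX_i^TW_i(\beta)[y_i-\mu(X_i\beta)],\qquad W_i(\beta)=A(X_i\beta)^{1/2}R_i^{-1}A(X_i\beta)^{-1/2}.$$

Let $a=(a_i)$ be non-random and non-negative. A {\em perturbation bounded by $a$} consists of predictable matrices $\tilde X_i=X_i+\delta_i$ and matrices $\tilde R_i$ satisfying $(E')$, such that
$$\|\delta_i\|\le a_i,\qquad\|\tilde R_i^{-1}-R_i^{-1}\|\le a_i.$$
For the linear link this is condition $(A_2)$ of DS, with $a_i$ in place of $2^{-i}$. Define $\tilde W_i$ from $\tilde X_i$ and $\tilde R_i$, fix $\kappa\in\{0,1\}$, and let
$$\tilde g_n(\beta)=\sum_{i=1}^n\tilde X_i^T\tilde W_i(\beta)[y_i-\mu(X_i\beta+\kappa\delta_i\beta)].$$
The function studied in DS, which keeps the correct mean, has $\kappa=0$. An analyst who only sees $\tilde X_i$ uses $\kappa=1$. All our results hold for both values.

Let $H_n=\sum_{i\le n}X_i^TX_i$, with smallest and largest eigenvalues $\lambda_n$ and $\Lambda_n$, and put $\|v\|_n=(v^TH_nv)^{1/2}$. Under $(M)$, $H_n$ is comparable to the matrix $H_n'$ of DS. A {\em gauge} is a non-decreasing unbounded function $\phi$ on $[1,\infty)$ with $1\le\phi(x)\le x$. We consider the conditions

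\medskip
\noindent $(D)$ $\lambda_n\to\infty$ a.s.;

\noindent $(S_\phi)$ $(D)$ holds and $\liminf_n\lambda_n/\phi(\Lambda_n)>0$ a.s.
\medskip

\noindent Condition $(S'_\delta)$ of DS corresponds to $\phi(x)=x^\alpha$ with $1/2<\alpha\le1$.

A {\em consistent root} of $g_n$ is a random sequence $\hb_n$ such that, a.s., $\hb_n\to\beta_0$ and $g_n(\hb_n)=0$ for all large $n$. We say that $a$ {\em preserves consistency} in a class of models if, whenever a model in the class has a consistent root $\hb_n$, so does $\tilde g_n$, for every perturbation bounded by $a$. It {\em preserves efficiency} if this root $\tb_n$ can always be chosen with $\|\tb_n-\hb_n\|_n\to0$ a.s. In that case $H_n^{1/2}(\tb_n-\beta_0)$ inherits any limit law of $H_n^{1/2}(\hb_n-\beta_0)$.

We write $h_n=\hb_n-\beta_0$, $B_r=\{\beta:\|\beta-\beta_0\|\le r\}$ and $r_N=\sum_{i>N}a_i^2$. The positive constants $c,C$ may change from line to line.

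\section{Optimal Perturbation Rates}\label{rates}

For $a\in\ell^2$ define
$$K_\eta(s)=\sup\Big\{\sum_ia_iu_i:\ 0\le u_i\le\eta,\ \sum_iu_i^2\le s\Big\}.$$
This is a form of the $K$-functional of the pair $(\ell^1,\ell^2)$; see Montgomery-Smith (1990). It is non-decreasing in $\eta$ and $s$, and
\begin{equation}\label{K}
K_\eta(s)=\eta K_1(s/\eta^2),\qquad K_1(s)\le\sum_{i\le N}a_i+\sqrt{s\,r_N}\quad(N\ge0).
\end{equation}
In particular $K_1(s)\le\sqrt{s\,r_0}$ and $K_1(s)=o(\sqrt s)$. For a gauge $\psi$ let $\vartheta_1(\psi)=0$,
$$\vartheta_2(\psi)=\limsup_{x\to\infty}\frac{K_1(x)}{\psi(x)}\sqrt{\frac{\log\log x}{x}},\qquad
\vartheta_p(\psi)=\lim_{\eta\downarrow0}\limsup_{x\to\infty}\frac{K_\eta(\log x)}{\psi(x)}\quad(p\ge3).$$

\begin{theorem}\label{main}
Let $p\ge1$ and let $\phi$ be a gauge. In the class of $p$-dimensional models satisfying $(M)$, $(E')$ and $(S_\phi)$,

(a) $a$ preserves consistency if and only if $a\in\ell^2$ and $\vartheta_p(\phi)=0$;

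(b) $a$ preserves efficiency if and only if $a\in\ell^2$ and $\vartheta_p(\phi^{1/2})=0$.
\end{theorem}

Sufficiency is proved in Section \ref{consist}. Necessity follows from the next result, with $\nu=1$ for (a) and $\nu=1/2$ for (b). By a {\em normal linear model} we mean one with $\mu(s)=s$, independent residuals $\eps_i\sim N(0,I_p)$ and $R_i=\tilde R_i=I_p$. There $g_n$ is the quasi-score and $\hb_n$ is the least squares estimator.

\begin{prop}\label{lower}
Let $\phi$ be a gauge.

(i) If $a\notin\ell^2$, there are a normal linear model with bounded non-random regressors satisfying $(S_\phi)$, and a perturbation bounded by $a$, for which $g_n$ has a consistent root and $\tilde g_n$ has none.

(ii) Let $a\in\ell^2$, $p\ge2$, $\nu\in\{1/2,1\}$ and $\vartheta=\vartheta_p(\phi^\nu)\in(0,\infty]$. Let $\delta_i$ have the entry $a_i$ in position $(2,1)$ and zeros elsewhere. For every $\beta_0$ there is a normal linear model satisfying $(M)$ and $(S_\phi)$ with the following properties. The first row of $H_n$ is $(w_n,0,\dots,0)$, with $w_n$ non-random. Almost surely $\hb_n\to\beta_0$, the root $\tb_n$ of $\tilde g_n$ is unique for large $n$, and along a non-random sequence $n_k$,
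$$\liminf_k\,w_{n_k}^{1-\nu}\,|\tb_{n_k,1}-\hb_{n_k,1}|\ge\vartheta/25.$$
\end{prop}

\begin{corollary}\label{tri}
Let $a$ be non-increasing. In the class of $p$-dimensional models satisfying $(M)$, $(E')$ and $(D)$, preservation of consistency and preservation of efficiency are both equivalent to
$$\sum a_i^2<\infty\ \ (p=1),\qquad r_n=O(1/\log\log n)\ \ (p=2),\qquad\sum a_i<\infty\ \ (p\ge3).$$
If $a\in\ell^2$ violates this condition, there is a normal linear model in the class in which $\hb_n\to\beta_0$ and $\|\tb_{n_k}\|\to\infty$ a.s., for a non-random perturbation bounded by $a$.
\end{corollary}

{\bf Proof.} By Proposition \ref{lower}(i) we may assume $a\in\ell^2$. Put $\Psi(x)=K_1(x)(x^{-1}\log\log x)^{1/2}$ if $p=2$ and $\Psi(x)=K_1(\log x)$ if $p\ge3$. We claim that the stated condition holds exactly when $\Psi$ is bounded. For $p\ge3$ this is clear, since $K_1(s)\uparrow\sum a_i$. For $p=2$, one implication is \eqref{K} with $N=\lceil x^{1/4}\rceil$. The other follows from $K_1(n)\ge\sqrt{nr_n}$. To see this inequality, take $u_i=1_{\{i\le n\}}$ if $na_n^2\ge r_n$, and $u_i=a_i\sqrt{n/r_n}\,1_{\{i>n\}}$ otherwise.

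If $p=1$ or $\Psi$ is bounded, Lemma \ref{T} gives $T_n=o(\lambda_n^{1/2})$ in Proposition \ref{reduce}, so efficiency is preserved. If $\Psi$ is unbounded, choose a gauge growing so slowly that $\limsup\Psi/\phi=\infty$. As $K_\eta\ge\eta K_1$ for $\eta\le1$, we have $\vartheta_p(\phi)=\infty$. Now apply Proposition \ref{lower}(ii) with $\nu=1$. $\Box$

\begin{example}{\rm
If $\log x=O(\phi(x))$, in particular under $(S'_\delta)$, both parts of Theorem \ref{main} reduce to $a\in\ell^2$, because $K_1(s)=o(\sqrt s)$.

Now let $p\ge3$ and $a_i=i^{-\alpha}$. By \eqref{K} and the choice $u_i=1_{\{i\le s\}}$, $K_1(s)$ has exact order $s^{1-\alpha}$ for $1/2<\alpha<1$, and $\log s$ for $\alpha=1$. Hence the weakest gauge under which consistency is preserved is of order $(\log x)^{1-\alpha}$, respectively $\log\log x$. For efficiency these orders must be squared.}
\end{example}

{\bf Proof of Proposition \ref{lower}.} (i) Let $b_i=\min(a_i,1)/2$, $X_i=b_iI_p$ and $\beta_0\ne0$. Then $\lambda_n=\Lambda_n\to\infty$ and $\hb_n\to\beta_0$ a.s. Choose signs $s_i$ successively so that $|\sum_{i\le n}s_ib_i^2|\le1$, and let $\tilde X_i=s_iX_i$. If $\kappa=0$, any root $\beta$ satisfies $\|\beta-\beta_0\|\ge\|\sum_{i\le n}s_ib_i\eps_i\|$, which tends to infinity in probability. If $\kappa=1$, the only root is $\sum s_ib_iy_i/\sum b_i^2$, which tends to $0$.

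(ii) {\em Step 1: the form of the design.} Let $e_j$ be the coordinate vectors. The rows of $X_i$ are
$$\iota_ie_1^T,\qquad z_ie_2^T,\qquad\sigma_i(v^{(i)}e_2+e_3)^T,\qquad\iota_ie_j^T\ \ (4\le j\le p),$$
where only the first two are present if $p=2$. Here $\iota_i,\sigma_i\in\{0,1\}$ are non-random, while $z_i\in[0,1]$ and $v^{(i)}$ are functions of past residuals. Put $w_n=\sum_{i\le n}\iota_i$ and $P_n=\sum_{i\le n}a_iz_i$. Once $H_n$ is invertible, $\tilde g_n$ has exactly one root, and
\begin{equation}\label{id}
(w_n+\kappa\rho_n)(\tb_{n,1}-\hb_{n,1})=\sum_{i\le n}a_i\eps_{i2}-P_nh_{n,2}-\kappa\rho_n\hb_{n,1}
\end{equation}
for some $\rho_n\in[0,r_0]$.

Indeed, for $\kappa=0$ the equations numbered $2,\dots,p$ are unchanged and do not involve $\beta_1$, and the first equation is \eqref{id}. For $\kappa=1$, stack the clusters. The first column of the perturbed design is the original column plus a vector $d$ with entries $a_i$. The original column is orthogonal to $d$ and to all other columns. Let $d^\perp$ be the residual of $d$ after projection on those other columns, and let $\rho_n=\|d^\perp\|^2$. Partial regression gives $(w_n+\rho_n)\tb_{n,1}=w_n\hb_{n,1}+y^Td^\perp$. Since $y^Td^\perp=\sum a_i(y_{i2}-z_i\hb_{n,2})$, this is \eqref{id}.

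The series $\sum a_i\eps_{i2}$ converges a.s. It is therefore enough to arrange $(M)$, $(S_\phi)$, $h_n\to0$ and
\begin{equation}\label{goal}
\liminf_kP_{n_k}|h_{n_k,2}|/w_{n_k}^\nu\ge\vartheta/25\quad\mbox{a.s.}
\end{equation}

{\em Step 2: the stages.} Let $0<\vartheta^{(k)}<\vartheta$ increase to $\vartheta$, and let $n_0=0$. Stage $k$ occupies the times $(n_{k-1},n_k]$ and is governed by a number $x_k$. Write
$$\begin{array}{lll}
K^{(k)}=K_1(x_k),&\Psi_k=K^{(k)}(x_k^{-1}\log\log x_k)^{1/2}&\mbox{if }p=2,\\[1mm]
K^{(k)}=K_{1/k}(\log x_k),&\Psi_k=K^{(k)}&\mbox{if }p\ge3.
\end{array}$$
By the definition of $\vartheta$, there are arbitrarily large $x_k$ with $\Psi_k\ge\vartheta^{(k)}\phi(x_k)^\nu$. For these values, $f_k=\lceil\phi(x_k)\rceil$ is at most $C\log x_k$, with $C$ independent of $k$, by \eqref{K}. Both $f_k$ and $K^{(k)}$ tend to infinity with $x_k$. We can thus take $x_k$ so large that
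$$n_{k-1}\le f_k/k,\quad n_{k-1}+f_k<x_k^{1/4},\quad k^{16}\le x_k,\quad\log x_k\ge2^k+k\sum_{j<k}\log x_j,$$
and that some finitely supported $u$, admissible in the definition of $K^{(k)}$, satisfies
\begin{equation}\label{u}
\sum_{i>n_{k-1}}a_iu_i\ge K^{(k)}/2.
\end{equation}
The first $f_k$ clusters of the stage are {\em balanced}: $\iota_i=z_i=\sigma_i=1$. In the rest of the stage $\iota_i=0$. Hence $w_{n_k}\sim\phi(x_k)$, and $h_{n,j}\to0$ for $j\ne2,3$. In Steps 3 and 4 we complete the stage so that, a.s., the regressors are bounded, $h_n\to0$, and
\begin{equation}\label{goal2}
\Lambda_{n_k}=O(x_k^{1/2}),\qquad P_{n_k}|h_{n_k,2}|\ge\Psi_k/25\ \mbox{ for large }k.
\end{equation}

This gives \eqref{goal}, and it also gives $(S_\phi)$. A balanced $X_i$ is unit triangular with bounded entries, so $\lambda_n\ge cw_n$ with a random $c>0$. Let $k$ be large and let $n$ lie in stage $k+1$. After the balanced clusters we have $w_n\ge\phi(x_{k+1})\ge\phi(\Lambda_n)$. During them, either $\Lambda_n\le x_k$, and then $w_n\ge\phi(\Lambda_n)$, or $\Lambda_n>x_k\ge2\Lambda_{n_k}$, and then
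$$\phi(\Lambda_n)\le\Lambda_n\le2(\Lambda_n-\Lambda_{n_k})\le C(n-n_k)\le Cw_n.$$

{\em Step 3: the case $p=2$.} Here $h_{n,2}=M_n/U_n$, where $M_n=\sum_{i\le n}z_i\eps_{i2}$ and $U_n=\sum_{i\le n}z_i^2\le n$. This ratio tends to $0$ by the martingale strong law. Put $b=\frac18\log\log x_k$. Keep $z_i=1$ up to the first time $\tau\in[x_k^{1/4},x_k^{1/2}]$ at which $|M_\tau|\ge\sqrt{bU_\tau}$. If there is no such time, let $\tau=\lfloor x_k^{1/2}\rfloor$. Then set
$$z_i=u_i\sqrt{U_\tau/x_k},\qquad\tau<i\le n_k,$$
where $n_k\ge x_k^{1/2}$ is a non-random integer beyond the support of $u$.

A suitable $\tau$ exists with probability tending to one as $x_k\to\infty$. To see this, continue the walk $M$ with $z_i=1$. The window contains at least $c\log x_k$ disjoint dyadic intervals $(t,2t]$. The corresponding events $|M_{2t}-M_t|\ge\sqrt{8bt}$ are independent, and each has probability at least $(\log x_k)^{-2/3}$ when $x_k$ is large. Each of them forces the required inequality at time $t$ or $2t$.

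Next, $U_{n_k}\le2U_\tau$. By Chebyshev's inequality, $|M_{n_k}-M_\tau|\le\frac12\sqrt{bU_\tau}$ except with probability $4/b$. Take $x_k$ so large that the two exceptional probabilities add up to at most $2^{-k}$. Then, a.s., $|h_{n_k,2}|\ge\frac14\sqrt{b/U_\tau}$ for large $k$. Throughout the stage $z_i\ge u_i\sqrt{U_\tau/x_k}$, so \eqref{u} gives $P_{n_k}\ge\frac12K^{(k)}\sqrt{U_\tau/x_k}$. The product of these two bounds is $\Psi_k/(8\sqrt8)\ge\Psi_k/25$. Also $\Lambda_{n_k}\le2x_k^{1/2}$, so \eqref{goal2} holds.

{\em Step 4: the case $p\ge3$.} After the balanced clusters, take $z_i=ku_i$ and $\sigma_i=0$ until the support of $u$ is exhausted. Since $ku_i\le1$, \eqref{u} gives $P_{n_k}\ge kK^{(k)}/2$. Then take $z_i=0$ and $\sigma_i=1$, and end the stage when $\sum_{i\le n}\sigma_i=\lfloor x_k^{1/2}\rfloor$.

Number all the clusters with $\sigma_i=1$ by $t=1,2,\dots$, across stages. Write $v_t$ and $\xi_t$ for their values of $v^{(i)}$ and $\eps_{i3}$, and use bars for running means. Define $v_1=0$ and
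$$v_{t+1}=\bar v_t-c_t\bar\xi_t,\qquad c_t=\begin{cases}k&\mbox{if }x_k^{1/4}\le t<\lfloor x_k^{1/2}\rfloor,\\0&\mbox{if $t$ lies in no such window.}\end{cases}$$
We have $c_t\le t^{1/4}$, $\bar\xi_t=O(t^{-1/3})$ a.s.\ and $\bar v_{t+1}-\bar v_t=-c_t\bar\xi_t/(t+1)$. Therefore $v_t$ is bounded a.s., and in the same way it is bounded in $L^4$.

The updating formulas for centred sums of squares and products give
\begin{gather*}
V_t:=\sum_{s\le t}(v_s-\bar v_t)^2=\sum_{s<t}\frac s{s+1}c_s^2\bar\xi_s^2,\\
\sum_{s\le t}(v_s-\bar v_t)\xi_s=Z_t-\sum_{s<t}\frac s{s+1}c_s\bar\xi_s\xi_{s+1},\qquad Z_t:=\sum_{s<t}\frac s{s+1}c_s\bar\xi_s^2.
\end{gather*}
With $t=\sum_{i\le n}\sigma_i$, the least squares errors are thus
$$h_{n,2}=\frac{Z_t+M_n}{U_n},\qquad h_{n,3}=\bar\xi_t-\bar v_th_{n,2},\qquad U_n=V_t+\sum_{i\le n}z_i^2.$$
Here $M_n$ is a martingale whose $n$-th increment has conditional variance at most $U_n-U_{n-1}$. As $U_n$ is predictable and increases to infinity, $M_n=o(U_n^{2/3})$ a.s. For each fixed $k$ we have $Z_t\le V_t/k+O(1)$. Hence $h_n\to0$ a.s.

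Let $\ell_k=\log x_k$, and let $\Sigma_k$ be the sum of $\frac s{s+1}\bar\xi_s^2$ over the $k$-th window. Its mean is $\ell_k/4+O(1)$. Its variance is $O(\ell_k)$, because ${\rm Cov}(\bar\xi_s^2,\bar\xi_t^2)=2\max(s,t)^{-2}$. Since $\ell_k\ge2^k$, the Borel--Cantelli lemma gives $\Sigma_k\sim\ell_k/4$ a.s. At time $n_k$ we have $Z_t\ge k\Sigma_k$ and
$$U_{n_k}\le k^2\sum_{j\le k}\Sigma_j+n_{k-1}+f_k+k^2\ell_k=(5/4+o(1))k^2\ell_k.$$
It follows that $M_{n_k}=o(k\ell_k)$, and $h_{n_k,2}\ge1/(6k)$ for large $k$. So $P_{n_k}h_{n_k,2}\ge\Psi_k/12$. Finally, ${\rm tr}\,H_{n_k}=O(x_k^{1/2}+k^2\ell_k)=O(x_k^{1/2})$, and \eqref{goal2} holds. $\Box$

\begin{remark}{\rm
The quasi-score criterion does not detect this failure. Take $p=3$, $\kappa=0$, $a_i=1/i$ and the model given by Corollary \ref{tri}. On an independent $\cF_0$-measurable event of small probability $\pi>0$, use instead $X_i=I$ and $\delta_i=0$ for all $i$. Then $\E\lambda_{\min}(\tilde X_i^T\tilde X_i)\ge\pi$ and $\sup_i\E\|\tilde X_i\|^4<\infty$. All hypotheses of Theorem 4.1 of DS now hold, with $1/i$ in place of $2^{-i}$.

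Its conclusion holds too. The covariance of $\tilde g_n(\beta_0)$ and the expectation of minus its derivative both equal $\E H_n+O(\log n)$, and $\E H_n\ge\pi nI$. Yet with probability $1-\pi$ the only root of $\tilde g_n$ is unbounded, while $\hb_n\to\beta_0$ a.s.}
\end{remark}

\section{Strong Consistency}\label{consist}

In this section $a\in\ell^2$, $(D)$ holds and $\hb_n$ is a consistent root of $g_n$.

We first localize. Set $X_i,\delta_i,\eps_i$ equal to zero from the first index at which one of the two quantities in $(M)$ exceeds a constant $L\ge1$. This operation is predictable, and it changes nothing on an event whose probability tends to one as $L\to\infty$. We may therefore assume that both quantities are bounded by $L$. Almost sure statements are then understood on the event where $\lambda_n\to\infty$, $h_n\to0$ and $g_n(\hb_n)=0$ eventually.

We use the following uniform bound. Let $D_i(\beta)$ be predictable smooth matrix functions whose derivatives of order $0,\dots,p$ are bounded on $B_1$ by non-random numbers $d_i$. Then
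\begin{equation}\label{sob}
\Big\|\sup_n\sup_{\beta\in B_1}\Big\|\sum_{i\le n}D_i(\beta)\eps_i\Big\|\Big\|_{L^q}\le C\Big(\sum_id_i^2\Big)^{1/2}.
\end{equation}
This follows from the Sobolev inequality $\sup_{B_1}|f|^q\le C\sum_{|\alpha|\le p}\int_{B_1}|\partial^\alpha f|^q$, on applying the Burkholder--Davis--Gundy and Minkowski inequalities under each integral.

\begin{lemma}\label{lln}
Let $\zeta_i$ be $m_i\times m_i$ martingale differences with $\E(\|\zeta_i\|^2|\cF_{i-1})\le C$. Then $H_n^{-1/2}(\sum_{i\le n}X_i^T\zeta_iX_i)H_n^{-1/2}\to0$ a.s.
\end{lemma}

{\bf Proof.} Let $G_n=I+H_n$, with ordered eigenvalues $\gamma_{jn}\ge1$, and let $l_n={\rm tr}(G_n^{-1}X_n^TX_n)$. We have $l_n\le\log\det G_n-\log\det G_{n-1}$ and $0\le\gamma_{jn}-\gamma_{j,n-1}\le L^2$. Therefore
$$\sum_nl_n^2\le C\sum_j\sum_n(\gamma_{jn}-\gamma_{j,n-1})/\gamma_{jn}^2\le Cp.$$
Fix $N$ and put $Q_n=G_n^{-1/2}(\sum_{N<i\le n}X_i^T\zeta_iX_i)G_n^{-1/2}$. The matrix $G_n^{-1/2}G_{n-1}^{1/2}$ is a predictable contraction. So, in the Frobenius norm,
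$$\E(\|Q_n\|_F^2|\cF_{n-1})\le\|Q_{n-1}\|_F^2+Cl_n^2.$$
Thus $\|Q_n\|_F^2+C\E(\sum_{i>n}l_i^2|\cF_n)$ is a non-negative supermartingale, and
$$P(\sup_n\|Q_n\|_F>\eta)\le C\eta^{-2}\E\sum_{i>N}l_i^2.$$
The right side tends to $0$ as $N\to\infty$. The first $N$ terms of the original sum are negligible, because $\lambda_n\to\infty$. $\Box$

\begin{lemma}\label{jac}
There is $r\in(0,1]$ such that, a.s.\ for all large $n$, the matrix $J=-\partial\tilde g_n(\beta)/\partial\beta^T$ satisfies
\begin{equation}\label{J}
v^TJv\ge c\|v\|_n^2,\qquad|u^TJv|\le C\|u\|_n\|v\|_n
\end{equation}
for all $\beta\in B_r$ and $u,v\in\mathbb R^p$. The same is true for $g_n$.
\end{lemma}

{\bf Proof.} The $i$-th term of $\tilde g_n(\beta)$ is $\tilde X_i^TF_i(\tilde X_i\beta,X_i\beta+\kappa\delta_i\beta,\tilde R_i^{-1})$, where
$$F_i(s,t,Q)=A(s)^{1/2}QA(s)^{-1/2}[\eps_i+\mu(X_i\beta_0)-\mu(t)].$$
On bounded sets, the first two derivatives of $F_i$ are bounded by $C\chi_i$, with $\chi_i=1+\|\eps_i\|$. At the point $(X_i\beta_0,X_i\beta_0,R_i^{-1})$,
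$$-\partial_tF_i=\Gamma_i:=A(X_i\beta_0)^{1/2}R_i^{-1}A(X_i\beta_0)^{1/2},\qquad cI\le\Gamma_i\le CI.$$
At the same point, $\zeta_i:=-\partial_sF_i$ is linear in $\eps_i$, with bounded predictable coefficients. For $\beta\in B_r$, the number $u^TJv$ therefore differs from $\sum(X_iu)^T(\Gamma_i+\zeta_i)X_iv$ by at most
$$C\sum_{i\le n}\chi_i\big\{r\|X_iu\|\|X_iv\|+a_i\|u\|\|X_iv\|+a_i\|v\|\|X_iu\|+a_i^2\|u\|\|v\|\big\}.$$
We have $\sum a_i^2\chi_i^2<\infty$ a.s.\ and $\|u\|\le\lambda_n^{-1/2}\|u\|_n$. By the Cauchy--Schwarz inequality, the terms containing $a_i$ are $o(1)\|u\|_n\|v\|_n$. By Lemma \ref{lln}, so is the sum containing $\zeta_i$. The same lemma, applied to $[\chi_i-\E(\chi_i|\cF_{i-1})]I$, gives $\sum\chi_iX_i^TX_i\le CH_n$ eventually. The remaining term is thus at most $Cr\|u\|_n\|v\|_n$, and we take $r$ small. The case $a=0$ covers $g_n$. $\Box$

\medskip
The effect of a perturbation is governed by the quantity
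$$T_n=\sum_{i\le n}a_i\|X_ih_n\|.$$

\begin{prop}\label{reduce}
If $T_n=o(\lambda_n)$ a.s., then $\tilde g_n$ has a consistent root $\tb_n$, and
$$\|\tb_n-\hb_n\|_n=O(\lambda_n^{-1/2}T_n)+o(1)\quad\mbox{a.s.}$$
\end{prop}

{\bf Proof.} Let $D_i=\tilde X_i^T\tilde W_i-X_i^TW_i$. Its derivatives of order $0,\dots,p$ are bounded on $B_1$ by $Ca_i$. For large $n$, since $g_n(\hb_n)=0$,
$$\tilde g_n(\hb_n)=\sum_{i\le n}D_i(\hb_n)\eps_i-\sum_{i\le n}D_i(\hb_n)[\mu(X_i\hb_n)-\mu(X_i\beta_0)]+\sum_{i\le n}\tilde X_i^Tb_{in},$$
where $\|b_{in}\|\le Ca_i$. The first sum is $O(1)$ by \eqref{sob}, and the second is $O(T_n)$. The third is $\sum X_i^Tb_{in}+O(1)$. For each fixed $N$,
$$\Big\|H_n^{-1/2}\sum_{i\le n}X_i^Tb_{in}\Big\|\le O(\lambda_n^{-1/2})+Cr_N^{1/2}.$$
Hence $\Delta_n:=\|H_n^{-1/2}\tilde g_n(\hb_n)\|=O(\lambda_n^{-1/2}T_n)+o(1)$.

Put $t=\Delta_n/c+1/n$, with $c$ as in \eqref{J}. As $t=o(\lambda_n^{1/2})$, the ellipsoid $\{\hb_n+v:\|v\|_n\le t\}$ shrinks to $\beta_0$. On its boundary,
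$$v^T\tilde g_n(\hb_n+v)\le t\Delta_n-ct^2<0.$$
By Brouwer's theorem, used as in Aitchison and Silvey (1958), the ellipsoid contains a root. By \eqref{J} there is no other root in $B_r$. So we may take for $\tb_n$ the root nearest to $\beta_0$. $\Box$

\medskip
To bound $T_n$ we use two known results. Let $\xi_i$ be scalar martingale differences with $\sup_i\E(|\xi_i|^q|\cF_{i-1})<\infty$ a.s., where $q>2$.
\begin{itemize}
\item (Lai and Wei, 1982, Lemma 1.) If the vectors $x_i$ are predictable and $G_n=I+\sum_{i\le n}x_ix_i^T$, then $\|G_n^{-1/2}\sum_{i\le n}x_i\xi_i\|^2=O(1+\log\lambda_{\max}(G_n))$ a.s.
\item (Wei, 1985, Lemma 2.) If the scalars $u_i$ are predictable and bounded, and $s_n=\sum_{i\le n}u_i^2$, then $(\sum_{i\le n}u_i\xi_i)^2=O(s_n\log\log s_n)$ a.s.\ on $\{s_n\to\infty\}$.
\end{itemize}
Let $S_n=g_n(\beta_0)=\sum X_i^TW_i(\beta_0)\eps_i$. Apply the first result to each of the $m$ positions within a cluster, noting that $G_n\le I+H_n$. Apply the second to each coordinate of $S_n$, with $u_i=\|X_i\|$. This gives
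\begin{equation}\label{S}
\|H_n^{-1/2}S_n\|^2=O(\log\Lambda_n),\qquad\|S_n\|^2=O(\Lambda_n\log\log\Lambda_n)\quad\mbox{a.s.}
\end{equation}

\begin{lemma}\label{T}
The following statements hold a.s.

(i) If $p=1$, then $T_n=o(\lambda_n^{1/2})$.

(ii) If $p=2$, then $T_n=O\big(K_1(\Lambda_n)(\Lambda_n^{-1}\log\log\Lambda_n)^{1/2}\big)+o(\lambda_n^{1/2})$.

(iii) For any $p$ there is a finite random $C_0$ such that, for each $\eta>0$, $T_n\le C_0K_\eta(\log\Lambda_n)$ for all large $n$.
\end{lemma}

{\bf Proof.} For (i), note that $T_n\le(r_0\lambda_n)^{1/2}|h_n|$.

In general $S_n=J_nh_n$, where $J_n$ is the average of $-\partial g_n/\partial\beta^T$ over the segment from $\beta_0$ to $\hb_n$. For large $n$ it satisfies \eqref{J}. By \eqref{S}, $\|h_n\|_n^2\le C_0^2\log\Lambda_n$ eventually, for a finite random $C_0$. Since $h_n\to0$, the numbers $u_i=\|X_ih_n\|/C_0$, $i\le n$, are eventually admissible for $K_\eta(\log\Lambda_n)$. This proves (iii).

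For (ii), write $h_n=h'+h''$ along the eigenvectors of $H_n$ belonging to $\Lambda_n$ and $\lambda_n$. Then $\|h''\|_n=o(\lambda_n^{1/2})$ and $\|h'\|=\Lambda_n^{-1/2}\|h'\|_n$. From $c\|h'\|_n^2\le h'^TS_n-h'^TJ_nh''$ we get
$$\|h'\|_n\le C(\Lambda_n^{-1/2}\|S_n\|+\|h''\|_n).$$
The numbers $\|X_ih'\|/(L\|h'\|)$, $i\le n$, are admissible for $K_1(\Lambda_n)$. Therefore
$$T_n\le L\Lambda_n^{-1/2}K_1(\Lambda_n)\|h'\|_n+r_0^{1/2}\|h''\|_n.$$
It remains to use \eqref{S} and $K_1(s)\le\sqrt{s\,r_0}$. $\Box$

\medskip
{\bf Proof of Theorem \ref{main}.} Let $\nu\in\{1/2,1\}$. If $a\in\ell^2$ and $\vartheta_p(\phi^\nu)=0$, then Lemma \ref{T} and $(S_\phi)$ give $T_n=o(\lambda_n^\nu)$. By Proposition \ref{reduce}, consistency is preserved when $\nu=1$, and efficiency when $\nu=1/2$. The converse is Proposition \ref{lower}, since in part (ii) of that result $\|\tb_n-\hb_n\|_n\ge w_n^{1/2}|\tb_{n,1}-\hb_{n,1}|$. $\Box$

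\medskip
Our last result shows that the dependence on $p$ is caused by the randomness of the regressors. The working correlations and the perturbation may still be random.

\begin{theorem}\label{fixed}
Let $p\ge1$. In the class of $p$-dimensional models with non-random regressors satisfying $(M)$, $(E')$ and $(D)$, preservation of consistency and preservation of efficiency are both equivalent to $\sum a_i^2<\infty$.
\end{theorem}

The proof uses the orthogonality of the increments of least squares weights, which is familiar from Lai et al.\ (1979), and a standard bisection argument (compare M\'oricz, 1976).

\begin{lemma}\label{bis}
Let $q>2$ and $c_i\ge0$. Let $M(I)\ge0$ be random variables indexed by finite intervals of integers, with $M(\emptyset)=0$. Suppose that, whenever $I$ is split into consecutive parts $I_1,\{l\},I_2$,
$$M(I)\le\max\{M(I_1),M(I_2)\}+F\quad\mbox{for some $F$ with }\|F\|_{L^q}^2\le\sum_{i\in I}c_i.$$
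Then $\|M(I)\|_{L^q}\le C_q(\sum_{i\in I}c_i)^{1/2}$, where $C_q=(1-2^{1/q-1/2})^{-1}$.
\end{lemma}

{\bf Proof.} Use induction on the length of $I$. Choose $l$ so that each of $I_1,I_2$ carries at most half of $\sum_Ic_i$. The maximum then has $L^q$ norm at most $2^{1/q-1/2}C_q(\sum_Ic_i)^{1/2}$. $\Box$

\medskip
{\bf Proof of Theorem \ref{fixed}.} Necessity is Proposition \ref{lower}(i). By Proposition \ref{reduce}, it remains to show that $\sup_nT_n<\infty$ a.s.\ when $a\in\ell^2$. Here we localize only the residuals, so the regressors stay non-random.

Consider random seminorms $\cN$ on finitely supported sequences $b=(b_i)$, $b_i\in\mathbb R^{m_i}$. Call $\cN$ {\em regular} if $\|\cN(b)\|_{L^q}\le C\|b\|_{\ell^2}$ for all non-random $b$. Fix $N$ with $H_N$ invertible. For $n\ge N$ and $u\in\mathbb R^p$, put $b^n(u)=(X_iH_n^{-1}u\,1_{\{i\le n\}})_i$, and define
\begin{gather*}
\cV_n(\cN)=\{v\in\mathbb R^p:\ |u^Tv|\le\cN(b^n(u))\mbox{ for all }u\},\\
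\cN^+(b)=\sup_{n\ge N}\ \sup_{v\in\cV_n(\cN)}\ \sum_{i\le n}\|b_i\|\,\|X_iv\|.
\end{gather*}
We claim that $\cN^+$ is regular whenever $\cN$ is.

Fix $k\ge N$ and a column $u$ of $H_k^{1/2}$, and write $b^n=b^n(u)$. Then $\|b^k\|_{\ell^2}=1$ and
$$\|b^{n'}-b^n\|_{\ell^2}^2=u^T(H_n^{-1}-H_{n'}^{-1})u,\qquad k\le n\le n'.$$
Apply Lemma \ref{bis} to $M((n,n'])=\max_{n<j\le n'}\cN(b^j-b^n)$, with $F=\cN(b^l-b^n)$ and $c_i=Cu^T(H_{i-1}^{-1}-H_i^{-1})u$. It shows that $\sup_{n\ge k}\cN(b^n)$ is bounded in $L^q$, uniformly in $k$. Summing over the $p$ columns, the same holds for
$$Y_k=\sup_{n\ge k}\ \sup_{v\in\cV_n(\cN)}\|v\|_k.$$

Now fix $b$. Let $M(I)$ be the supremum of $\sum_{i\in I,\,i\le n}\|b_i\|\|X_iv\|$ over $n\in I$ with $n\ge N$, and over $v\in\cV_n(\cN)$. Split $I$ at $l$. For $n\ge l$, the terms with $i\le l$ contribute at most
$$F=\Big(\sum_{i\in I}\|b_i\|^2\Big)^{1/2}Y_{\max(l,N)}.$$
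So Lemma \ref{bis} applies with $c_i=C\|b_i\|^2$. Letting $I$ increase to $[1,\infty)$ proves the claim. By monotone convergence, $\cN^+(b)<\infty$ a.s.\ for every non-random $b\in\ell^2$.

By \eqref{sob}, the seminorm $\cN_0(b)=\sup_{\beta\in B_1}|\sum b_i^TW_i(\beta)\eps_i|$ is regular. Hence so are $\cN_{j+1}=\cN_j^+$, $j\ge0$. For large $n$, the equation $g_n(\hb_n)=0$ can be written as $Q_nh_n=h_n^0$, where
$$h_n^0=H_n^{-1}\sum_{i\le n}X_i^TW_i(\hb_n)\eps_i\in\cV_n(\cN_0),\qquad Q_n=H_n^{-1}\sum_{i\le n}X_i^TG_{in}X_i,$$
and $G_{in}=W_i(\hb_n)\int_0^1A(X_i\beta_0+tX_ih_n)\,dt$.

Uniformly in $i$, $G_{in}=\Gamma_i+O(\|h_n\|)$. Thus $\|G_{in}\|\le C_1$, and $H_n^{1/2}Q_nH_n^{-1/2}$ and its inverse are bounded. By the Cayley--Hamilton theorem,
$$h_n=\sum_{j=0}^{p-1}\alpha_{nj}Q_n^jh_n^0$$
with bounded coefficients $\alpha_{nj}$. If $v\in\cV_n(\cN_j)$, then for every $u$,
$$|u^TQ_nv|\le C_1\sum_{i\le n}\|X_iH_n^{-1}u\|\,\|X_iv\|\le C_1\cN_{j+1}(b^n(u)).$$
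By induction, $C_1^{-j}Q_n^jh_n^0\in\cV_n(\cN_j)$. Choose a non-random $b$ with $\|b_i\|=a_i$. Then, for all large $n$, $T_n\le C\sum_{j=1}^p\cN_j(b)$, which is finite a.s. $\Box$

\section*{References}
\begin{description}
\item Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. {\em Ann. Math. Statist.} 29, 813--828.
\item Balan, R. M., Dumitrescu, L. and Schiopu-Kratina, I. (2010). Asymptotically optimal estimating equation with strongly consistent solutions for longitudinal data. {\em Math. Methods Statist.} 19, 93--120.
\item Chen, K., Hu, I. and Ying, Z. (1999). Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. {\em Ann. Statist.} 27, 1155--1163.
\item Dumitrescu, L. and Schiopu-Kratina, I. (2017). Strong consistency and optimality for generalized estimating equations with stochastic covariates. arXiv:1711.04990.
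\item Dumitrescu, L. and Schiopu-Kratina, I. (2020). Asymptotic results with estimating equations for time-evolving clustered data. arXiv:2011.14017.
\item Heyde, C. C. (1997). {\em Quasi-Likelihood and Its Application}. Springer.
\item Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
\item Lai, T. L., Robbins, H. and Wei, C. Z. (1979). Strong consistency of least squares estimates in multiple regression II. {\em J. Multivariate Anal.} 9, 343--361.
\item Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. {\em Ann. Statist.} 10, 154--166.
\item Lai, T. L. and Wei, C. Z. (1986). Extended least squares and their applications to adaptive control and prediction in linear systems. {\em IEEE Trans. Automat. Control} 31, 898--906.
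\item Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. {\em Biometrika} 73, 13--22.
\item Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. {\em Proc. Amer. Math. Soc.} 109, 517--522.
\item M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. {\em Z. Wahrsch. Verw. Gebiete} 35, 299--314.
\item Wei, C. Z. (1985). Asymptotic properties of least-squares estimates in stochastic regression models. {\em Ann. Statist.} 13, 1498--1508.
\item Xie, M. and Yang, Y. (2003). Asymptotics for generalized estimating equations with large cluster sizes. {\em Ann. Statist.} 31, 310--347.
\end{description}

\end{document}
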